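\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The Limits of One-step Rectified Flow:\\ Discretization Complexity Is Quadratic in the Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for a one-step rectified flow (RF) model assumes an accurate teacher, an $L$-Lipschitz student, and a small consistency distillation loss on a grid of $K$ steps. For targets of diameter $R$ in $\R^d$, Yang et al.\ proved that a number of steps linear in $L$ and polynomial in $d$ suffices. We show how far this can be improved. In dimension polynomially large in $L$ and $R$, the number of steps needed for Wasserstein error a small constant times $R$ is $L^2\log^2d$, up to a factor $\log^2(L\log d)$. With fewer steps, a student with an exact teacher and vanishing loss can be wrong by $R/10$. Hence the dependence on $d$ can be made logarithmic, but only by squaring $L$. We also determine the dependence on the accuracy $\epsilon$ in two settings. For log-concave targets the complexity is $\widetilde\Theta(LR/\epsilon)$. If the student predicts a coordinate projection of the data, it is $\Theta(L^2R^2\epsilon^{-2}\log^2d)$. The lower bounds rest on the fact that, in high dimension, a Lipschitz function can distinguish the output of an Euler step from noised data at the same time.
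\end{abstract}

\section{Introduction}
Rectified flow \citep{liu22} connects a Gaussian $Z\sim\gamma=\mathcal N(0,I_d)$ to an independent sample $X\sim q^*$ through
\[
X_t=(1-t)Z+tX,\qquad v^*(t,x)=\E[X-Z\mid X_t=x].
\]
The ODE with velocity $v^*$ has the same marginals $q_t$ as $X_t$. Consistency distillation \citep{song23} turns an approximation $\hat v$ of this velocity, the \emph{teacher}, into a one-step generator. It fixes a grid $0=t_0<\dots<t_K=1-\delta$, draws noised data $X_{t_k}$, and takes one Euler step
\begin{equation}\label{eq:euler}
\hat X_{k+1}=X_{t_k}+(t_{k+1}-t_k)\,\hat v(t_k,X_{t_k}).
\end{equation}
The \emph{student} $f_k=f_\theta(\cdot,t_k)$, with $f_K=\id$, is trained to make $f_k(X_{t_k})$ agree with $f_{k+1}(\hat X_{k+1})$. It then generates $f_0(Z)$.

The discretization complexity is the number of steps $K$ needed for this agreement to imply accurate samples. For a target of diameter $R$ and an $L$-Lipschitz student, Yang et al.\ \citep{source} obtain $W_2$ error $\epsilon$ with
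\begin{equation}\label{eq:source}
K=O\!\left(LR^2(\sqrt d+R)^{3+1/a}\big/\epsilon^{3+1/a}\right),
\end{equation}
where $a\ge1$ is the exponent of the EDM grid \citep{karras}. Their proof bounds the error of each Euler step by a vector perturbation lemma, multiplies it by $L$, and adds over the steps. Each of these three operations could be wasteful. This leads to the following question.

\medskip
\emph{How many steps are really needed before a small consistency loss forces a Lipschitz student to be accurate?}

\subsection{Our Contribution}
Table~\ref{tab} summarizes the results. As far as we know, they include the first lower bounds on $K$ under these assumptions.

\paragraph{A Quadratic Lower Bound.}
Suppose that $d\ge(LR)^C$ and $K\le cL^2\log^2d/\log^2(L\log d)$. We construct a target and an $L$-Lipschitz student with consistency error $d^{-1/4}$ against the exact teacher, and with generation error at least $R/10$ (Theorem~\ref{thm:lower}). The grid and the stopping time are arbitrary, except that we exclude steps shorter than $\exp(-d^{1/100})$. In particular, a bound that is linear in $L$, such as \eqref{eq:source}, must contain a positive power of $d$.

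\paragraph{A Matching Upper Bound.}
On a geometric grid, $K=O(L^2R^2\epsilon^{-2}\log^2((\sqrt d+R)/\epsilon))$ steps suffice for every target (Theorem~\ref{thm:upper}). At fixed relative accuracy $\epsilon/R$, this matches the lower bound up to the factor $\log^2(L\log d)$.

\paragraph{The Dependence on the Accuracy.}
Even a truncated Gaussian target requires $\Omega(LR/\epsilon)$ steps, which is sharp up to logarithms for log-concave targets. The upper bound also holds when $f_K$ is a $1$-Lipschitz readout instead of the identity. For a coordinate projection, it is sharp up to a constant in $L$, $R$, $\epsilon$ and $d$ simultaneously. For the identity readout and general targets, a gap remains as $\epsilon/R\to0$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Setting & Lower bound & Upper bound & Reference\\
\midrule
VP diffusion & -- & $\mathrm{poly}(d,R)\,L/\epsilon^7$ & \citep{lyu}\\
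VE diffusion & -- & $\mathrm{poly}(d,R)\,L/\epsilon^{3+2/a}$ & \citep{yangve}\\
RF & -- & $\mathrm{poly}(d,R)\,L/\epsilon^{3+1/a}$ & \citep{source}\\
\midrule
RF & $\frac{L^2\log^2d}{\log^2(L\log d)}+\frac{LR}{\epsilon}$ & $L^2R^2\epsilon^{-2}\log^2d$ & Corollary~\ref{cor}\\
RF, log-concave target & $LR/\epsilon$ & $LR\,\epsilon^{-1}\log^2d$ & Corollary~\ref{cor}\\
RF, projection readout & $L^2R^2\epsilon^{-2}\log^2d$ & $L^2R^2\epsilon^{-2}\log^2d$ & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\caption{Number of training steps for $W_2$ error $\epsilon$ under bounded support, with constants omitted. The first two rates are as tabulated in \citep{source}. The last three rows assume $d\ge(LR^2/\epsilon)^C$.}
\label{tab}
\end{table}

\section{Related Work}
\paragraph{Guarantees for One-step Models.}
The telescoping argument for a Lipschitz student goes back to \citep{song23,lyu}. It is refined in \citep{yangve,source}, and the latter is the work closest to ours. Related $W_1$ guarantees appear in \citep{li24,dou}. Other work treats repeated application of a consistency model \citep{chen25,spag}, statistical rates for flow maps \citep{yakovlev}, and approximation by neural students \citep{gao26}. We ask instead how coarse the training grid can be.

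\paragraph{Local Error of the Euler Step.}
Beyler and Bach \citep{beyler} bound the local error under bounded support, with a factor $\sqrt d$. Brosse and Dalalyan \citep{brosse} separate a universal local error from its later amplification. For stochastic samplers, Reeves and Pfister \citep{reeves} control the KL error through the minimum mean square error (MMSE). Our upper bound borrows this use of the MMSE and combines it with displacement convexity of entropy \citep{cordero,ags}.

\paragraph{Negative Results.}
Salmona et al.\ \citep{salmona} show that multimodal targets require generators with large Lipschitz constants. This restricts what a student can represent, but does not say whether the loss detects a failure. Zhou \citep{zhou} shows that small velocity errors under the true marginals need not give Wasserstein convergence. In our examples the velocity is exact. Tong et al.\ \citep{tong} study the mismatch between distillation data and teacher trajectories, and the accumulation of such mismatch is familiar from imitation learning \citep{ross}. Here the mismatch comes from discretization alone.

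Our hard targets use the sharp decoding threshold of Gaussian channel codes \citep{shannon}. In diffusion models this threshold appears as the collapse transition \citep{biroli}, and sharp transitions also underlie the query lower bounds of \citep{xun}.

\section{Preliminaries}
We use the assumptions of the one-step theorem of \citep{source}, writing $L$ for their $L_f$.

\begin{assumption}\label{a1}
The target $q^*$ is supported on a compact set that contains $0$ and has diameter at most $R$, where $R\ge1$.
\end{assumption}
\begin{assumption}\label{a2}
For every $t$, $\|\hat v(t,X_t)-v^*(t,X_t)\|_{L^2}\le\varepsilon_{sc}$.
\end{assumption}
\begin{assumption}\label{a3}
For every $0\le k<K$, the residual $f_{k+1}(\hat X_{k+1})-f_k(X_{t_k})$ has $L^2$ norm at most $\varepsilon_{cm}(t_{k+1}-t_k)$.
\end{assumption}
\begin{assumption}\label{a4}
Every $f_k:\R^d\to\R^d$ is $L$-Lipschitz, and $f_K=\Pi$.
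\end{assumption}

The readout $\Pi$ is a fixed $1$-Lipschitz map, and the setting of \citep{source} is $\Pi=\id$. We also consider the orthogonal projection $\Pi_{1/2}$ onto the first $\lceil d/2\rceil$ coordinates. A student defined on the grid extends to all times by linear interpolation, with the same Lipschitz constant. Its generation error is
\[
\Err=W_2(f_0\sharp\gamma,\ \Pi\sharp q^*).
\]

Call a grid \emph{admissible} if $t_{k+1}-t_k\ge\exp(-d^{1/100})$ for all $k$. The \emph{discretization complexity} $K^*$ is the least number of steps of an admissible grid on which Assumptions~\ref{a1}--\ref{a4}, with $\varepsilon_{sc}=\epsilon/(4L)$ and $\varepsilon_{cm}=\epsilon/4$, imply $\Err\le\epsilon$. The grid, including $\delta$, may depend on $d,L,R,\epsilon$.

\subsection{The Euler Step in Signal-to-noise Coordinates}
Put $\lambda=t/(1-t)$ and $Y_\lambda=X_t/(1-t)=Z+\lambda X$. Let $p_\lambda$ be the law of $Y_\lambda$, and let
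\[
m_\lambda(y)=\E[X\mid Y_\lambda=y],\qquad \mmse(\lambda)=\E|X-m_\lambda(Y_\lambda)|^2 .
\]
Then $v^*(t,X_t)=(m_\lambda(Y_\lambda)-X_t)/(1-t)$. Write $\lambda_k=t_k/(1-t_k)$. For the exact teacher, \eqref{eq:euler} becomes
\begin{equation}\label{eq:y}
\hat Y_{k+1}:=\frac{\hat X_{k+1}}{1-t_{k+1}}=Y_{\lambda_k}+h_k\,m_{\lambda_k}(Y_{\lambda_k}),\qquad
h_k:=\lambda_{k+1}-\lambda_k=\frac{t_{k+1}-t_k}{(1-t_k)(1-t_{k+1})}.
\end{equation}
If the target is a product of independent blocks, this step acts on each block separately.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|U\|_{L^2}=(\E|U|^2)^{1/2}$, and $\sharp$ for push-forward. Step $k$ goes from $t_k$ to $t_{k+1}$. The constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, are universal.

\section{Lower Bounds for One-step Rectified Flow}
\subsection{Construction}\label{sec:construction}
Let $N=d^{1/100}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $N^{O(1)}e^{-N^2/2}$. Our targets are products of the following blocks, and all unused coordinates of $X$ are zero.

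\paragraph{Gaussian Block.}
For $s\in[N^{-9},N^{-7}]$, let $D=\lfloor(R/8s)^2\rfloor$. The block has law $\mathcal N(0,s^2I_D)$ conditioned on the ball of radius $2s\sqrt D\le R/4$. It is log-concave.

\paragraph{Code.}
A code has a radius $\rho$ and a threshold $\mu$, with $b=\mu\rho\in[N^3,N^8]$. Put $\alpha=N^{-2}$ and $M=\lceil e^{b^2/2}\rceil$. Choose unit vectors $e_1,\dots,e_M$ with $|\langle e_i,e_{i'}\rangle|\le\alpha$ for $i\ne i'$. They exist in dimension $\lceil5b^2/\alpha^2\rceil\le6N^{20}$, by Hoeffding's inequality and a union bound for random sign vectors. The block is $\rho e_A$, with $A$ uniform on $\{1,\dots,M\}$.

\paragraph{Group of Codes.}
A group has a radius $R'\in[1/(2N),N]$ and a window $I=[u,u+\ell]\subseteq[6\log N,7\log N]$ with $\ell\ge3$. It is the product of $n=\lceil N^2\rceil$ codes of radius $R'/\sqrt n$, with thresholds
\[
\mu_\nu=\exp(u+\nu\ell/n),\qquad \nu=1,\dots,n.
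\]
For large $N$ these codes satisfy $b\in[N^3,N^8]$. Every sample of the group has norm $R'$.

\subsection{Theoretical Results}
\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $L\ge280$, $R\ge1$ and $d\ge(LR)^C$. Fix any admissible grid with $K\le d^{1/100}$ steps. For each statement below, there are a target and a student that satisfy Assumptions~\ref{a1}--\ref{a4} with $\hat v=v^*$ and $\varepsilon_{cm}=d^{-1/4}$, and for which the statement holds.
\begin{enumerate}
\item[(a)] The readout is $\Pi=\id$, and
\[
\Err\ge\frac R{10}\qquad\text{provided that}\qquad K\le c\left(\frac{L\log d}{\log(L\log d)}\right)^2.
\]
\item[(b)] The readout is $\Pi=\id$, the target is log-concave, and $\Err\ge cR\min\{1,L/K\}$.
\item[(c)] The readout is $\Pi=\Pi_{1/2}$, and $\Err\ge cR\min\{1,L\log d/\sqrt K\}$.
\end{enumerate}
In each part the target is one of three distributions that do not depend on the grid.
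\end{theorem}

Taking $R=1$ and $d=\lceil L^C\rceil$ in (a) shows that error below $1/10$ requires $K\gtrsim L^2\asymp L\,d^{1/C}$. So the polynomial dependence on $d$ in \eqref{eq:source} cannot be removed while keeping the dependence on $L$. Part (b) shows that the factor $L$ is needed even for a target that has a linear, $2$-Lipschitz student with negligible loss.

\subsection{Technique Novelty}
\paragraph{Hidden Clock Lemma.}
The loss evaluates $f_{k+1}$ on $\hat X_{k+1}$ in step $k$, and on $X_{t_{k+1}}$ in step $k+1$. A student that can tell these inputs apart can treat them differently.

Say that step $k$ has \emph{gap} $r>0$ in a block if some $1$-Lipschitz function $\Psi$ of the block's coordinates satisfies, w.o.p.,
\[
\Psi(X_{t_{k+1}})\le0\qquad\text{and}\qquad\Psi(\hat X_{k+1})\ge r .
\]
Gaps yield a function that rises from $0$ to $1$ along the grid, although a typical training pair sees no change in it.

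\begin{lemma}[Hidden clock]\label{lem:clock}
Suppose that the steps $k$ in a nonempty set $\mathcal K$ have gaps $r_k$ in a block. Put
\[
S=\sum_{k\in\mathcal K}r_k,\qquad \omega_k=\frac1S\sum_{i\in\mathcal K,\ i<k}r_i .
\]
There are $(1/S)$-Lipschitz functions $w_0,\dots,w_K$ of that block, with $0\le w_k\le\omega_k$, such that for each $k<K$,
\[
w_k(X_{t_k})=\omega_k=w_{k+1}(\hat X_{k+1})\qquad\text{w.o.p.}
\]
Moreover $w_0\equiv0$, and $w_K\equiv1$ if $K-1\notin\mathcal K$.
\end{lemma}

\paragraph{Proof Sketch.}
Adding $\frac12LS(1-w_k)$ times a unit vector to a consistent student moves its output by $LS/2$ at almost no cost in the loss. In the Gaussian block, an Euler step produces a sample whose norm is slightly too small, which gives $S\gtrsim R/K$. This proves (b).

A code gives a larger gap. Before its threshold the denoiser is nearly zero, so an Euler step across the threshold misses the appearance of the codeword. A step of logarithmic length $\tau\le1$ crosses a fraction $\tau/\ell$ of the thresholds of a group, and has gap of order $R'\tau\sqrt{\tau/\ell}$. For $K\ge\ell^2$ this gives $S\gtrsim R'\ell/\sqrt K$. Part (c) follows by placing the group in the coordinates that the readout discards.

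\paragraph{Why the Identity Readout Needs a Chain of Clocks.}
When $f_K=\id$, the student must also output the codewords at the end of the grid. Predicting them before their thresholds is not compatible with a small Lipschitz constant. Our student waits until a group can be decoded by a $4$-Lipschitz map. It then turns this decoder on gradually, using the hidden clock of a \emph{later} group. When $K\ll L^2\ell^2$, a later group of half the radius has enough gap for this.

The later group must be turned on as well, so we repeat the construction. After $O(\log(L\log d))$ halvings, the clock of a Gaussian block suffices. That block has a consistent linear student, so the chain ends there. At time $0$ all decoders are off, and the generated sample contains none of the codewords.

\section{The Matching Upper Bound}
The following lemma takes the place of the vector perturbation lemma of \citep{source}. It compares distributions, and needs no bound on the derivatives of $v^*$.

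\begin{lemma}\label{lem:local}
If $\E|X|^2<\infty$, then for all $\lambda\ge0$ and $h>0$,
\[
W_2\big((\id+hm_\lambda)\sharp p_\lambda,\ p_{\lambda+h}\big)\le6h\sqrt{\mmse((\lambda-2h)_+)-\mmse(\lambda+h)} .
\]
\end{lemma}

The MMSE decrements telescope along the grid, which removes the dimension. To cover log-concave targets we also record a routine first-order estimate, in terms of
\[
\beta=\max\Big\{1,\ \sup_{\lambda>0}\lambda^2\big(\E\|\Cov(X\mid Y_\lambda)\|_{\rm op}^2\big)^{1/2}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $\delta\le1/2$, $K\ge10\log(1/\delta)$ and $1-t_k=\delta^{k/K}$. Under Assumptions~\ref{a1}--\ref{a4}, for every $1$-Lipschitz readout,
\[
\Err\le LR\log\frac1\delta\cdot\min\left\{\frac{12}{\sqrt K},\ \frac{6\beta\log(K/\delta)}K\right\}+L\varepsilon_{sc}+\varepsilon_{cm}+\delta\sqrt{d+R^2}.
\]
Every target has $\beta\le2d$, and log-concave targets have $\beta=1$.
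\end{theorem}

For $\epsilon\le R$ this gives $K=\widetilde O(\min\{L^2R^2/\epsilon^2,\ LRd/\epsilon\})$, which is at most \eqref{eq:source} up to logarithms. Combining the two theorems gives Table~\ref{tab}.

\begin{corollary}\label{cor}
Let $L\ge280$, $R\ge1$, $\epsilon\le cR$ and $d\ge(LR^2/\epsilon)^C$, for suitable universal $c,C$. For $\Pi=\id$,
\[
\frac{L^2\log^2d}{\log^2(L\log d)}+\frac{LR}\epsilon\ \lesssim\ K^*\ \lesssim\ \frac{L^2R^2\log^2d}{\epsilon^2}.
\]
For $\Pi=\id$ and log-concave targets, $LR/\epsilon\lesssim K^*\lesssim(LR/\epsilon)\log^2d$. For $\Pi=\Pi_{1/2}$ and general targets, $K^*\asymp L^2R^2\epsilon^{-2}\log^2d$.
\end{corollary}

\begin{remark}
The proof of the $K^{-1/2}$ bound in Theorem~\ref{thm:upper} uses only $\E|X|^2\le R^2$. Bounded support is therefore not needed for this one-step guarantee.
\end{remark}

\section{Conclusion}
In high dimension and at fixed relative accuracy, consistency distillation of rectified flow needs about $L^2\log^2d$ steps before its loss guarantees accurate samples. The dependence on $d$ is much milder than in earlier bounds, and the dependence on $L$ is necessarily stronger. Multiplying each local error by $L$ and summing cannot be avoided in general, because a student can realize this sum while keeping its loss small.

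\paragraph{Future Work and Limitation.}
For $\Pi=\id$ and general targets, we have not determined whether the dependence on $\epsilon$ at fixed $L$ is $1/\epsilon$, $1/\epsilon^2$, or in between. The lower bounds concern what Assumptions~\ref{a1}--\ref{a4} imply. They do not show that training finds the students we construct, and in part (a) we do not claim that an accurate $L$-Lipschitz student exists. The exponent $C$ is large, and we have not tried to reduce it.

\appendix
\section*{Appendix}
\section{Notation}
In Appendices~\ref{app:blocks} and~\ref{app:lower} the teacher is exact, and the hypotheses of Theorem~\ref{thm:lower} hold. By taking $C$ large, we may assume that $N=d^{1/100}$ exceeds any fixed constant and that $L,R,K\le N$.

A quantity is \emph{negligible} if it is at most $N^{O(1)}e^{-N^2/4}$. A random vector that is bounded by $N^{O(1)}$ and vanishes w.o.p.\ has negligible $L^2$ norm. Since every step has length at least $e^{-N}$, a negligible quantity is at most $\frac12d^{-1/4}(t_{k+1}-t_k)$ for every $k$. An intersection of $N^{O(1)}$ events that hold w.o.p.\ also holds w.o.p.

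\section{Properties of the Blocks and the Hidden Clock Lemma}\label{app:blocks}
\subsection{Proof of the Hidden Clock Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:clock}]
For $k\in\mathcal K$, let $\Psi_k$ witness the gap and set
\[
w_{k+1}=\omega_{k+1}-\tfrac1S\min\{r_k,(\Psi_k)_+\}.
\]
For $k\notin\mathcal K$ set $w_{k+1}\equiv\omega_{k+1}=\omega_k$, and set $w_0\equiv0$. In both cases $w_{k+1}$ is $(1/S)$-Lipschitz with values in $[\omega_k,\omega_{k+1}]$. W.o.p.\ it equals $\omega_{k+1}$ at $X_{t_{k+1}}$ and $\omega_k$ at $\hat X_{k+1}$.
\end{proof}

In the next three lemmas, all vectors are restricted to the block under discussion.

\subsection{The Gaussian Block}
Define
\[
\sigma_k=\sqrt{(1-t_k)^2+s^2t_k^2},\qquad\phi_k=\arctan(s\lambda_k),\qquad
a_k=\frac{\sigma_{k+1}}{\sigma_k}\cos(\phi_{k+1}-\phi_k).
\]
We have $\sigma_k^2\ge\max\{\delta^2,s^2/2\}$, $D\ge N^{11}$, and $R/9\le s\sqrt D\le R/8$.

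\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(i)] For every $k$, $\|\hat X_{k+1}-a_kX_{t_k}\|_{L^2}\le Re^{-D/8}$.
\item[(ii)] If $\lambda_K\ge2/s$, there is a set of steps with total gap $S\ge R/(5000K)$. Each of these steps has $\lambda_k<2/s$ and $\lambda_{k+1}>1/s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\bar X\sim\mathcal N(0,s^2I_D)$. Its denoiser is $\bar m_\lambda(y)=\lambda s^2y/(1+\lambda^2s^2)$. With this denoiser, \eqref{eq:y} multiplies $Y_{\lambda_k}$ by
\[
\frac{1+\tan\phi_k\tan\phi_{k+1}}{1+\tan^2\phi_k}=\frac{\cos\phi_k}{\cos\phi_{k+1}}\cos(\phi_{k+1}-\phi_k).
\]
Since $\sigma_k=(1-t_k)/\cos\phi_k$, it multiplies $X_{t_k}$ by $a_k$.

Let $\mathcal B=\{|\bar X|>2s\sqrt D\}$, so that $\Prob(\mathcal B)\le e^{-D/2}$. Splitting the conditional expectation according to $\mathcal B$ gives
\[
\bar m_\lambda(y)-m_\lambda(y)=\E\big[(\bar X-m_\lambda(y))\mathbf 1_{\mathcal B}\mid Z+\lambda\bar X=y\big].
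\]
On $\mathcal B$ we have $|m_\lambda|\le|\bar X|$. Also, the density of $p_\lambda$ is at most twice that of $Z+\lambda\bar X$. Therefore
\[
\E_{p_\lambda}|\bar m_\lambda-m_\lambda|^2\le8\,\E[|\bar X|^2\mathbf 1_{\mathcal B}]\le8\sqrt3\,s^2De^{-D/4}\le R^2e^{-D/4}.
\]
The claim follows because $(1-t_{k+1})h_k\le1$.

(ii) Select the steps for which $[\phi_k,\phi_{k+1}]\cap[\pi/4,\pi/3]$ has length at least $1/(8K)$. They satisfy the stated bounds on $\lambda_k$ and $\lambda_{k+1}$. Since $\pi/12>1/4$, their increments $\theta_k=\phi_{k+1}-\phi_k$ sum to at least $1/8$. Hence $\sum\theta_k^2\ge1/(64K)$.

Gaussian concentration of the norm, the density comparison above, and Markov's inequality applied to (i) show that w.o.p.
\[
|X_{t_{k+1}}|\ge\sigma_{k+1}(\sqrt D-2N),\qquad|\hat X_{k+1}|\le\sigma_{k+1}(\sqrt D\cos\theta_k+2N).
\]
For a selected step, $1-\cos\theta_k\ge\theta_k^2/3$ and $\sqrt D\,\theta_k^2\ge48N$. The function $\Psi(x)=\sigma_{k+1}(\sqrt D-2N)-|x|$ thus witnesses a gap of at least $\sigma_{k+1}\sqrt D\,\theta_k^2/4\ge s\sqrt D\,\theta_k^2/8$. The total is at least $R/(9\cdot512K)$.
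\end{proof}

\subsection{Codes and Groups}
For a code, let $\psi(y)=\max_i\langle y,e_i\rangle$. This function is $1$-Lipschitz, subadditive and positively homogeneous.

\begin{lemma}\label{lem:code}
Consider a step from $\lambda$ to $\lambda'$, and let $\hat Y=Y_\lambda+(\lambda'-\lambda)m_\lambda(Y_\lambda)$.
\begin{enumerate}
\item[(i)] If $\lambda\le(1-2\alpha)\mu$ and $\mu\le\lambda'$, then w.o.p.
\[
\psi(Y_{\lambda'})\ge(1-\alpha)\lambda'\rho,\qquad\psi(\hat Y)\le\mu\rho+4\alpha\lambda'\rho .
\]
\item[(ii)] There is a $4$-Lipschitz map $\Dec$, depending only on the code, with $|\Dec|\le\rho$ and the following property. If $\lambda\ge20\mu$, then w.o.p.
\[
\Dec(Y_\lambda/\lambda)=\Dec(\hat Y/\lambda')=X,\qquad|m_\lambda(Y_\lambda)-X|\le\rho e^{-N^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\alpha b\ge N$ and $M\le2e^{b^2/2}$. Gaussian tail bounds therefore give, w.o.p.,
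\begin{equation}\label{eq:noise}
|\langle Z,e_A\rangle|\le\alpha b,\qquad\max_i|\langle Z,e_i\rangle|\le(1+\alpha)b .
\end{equation}
The posterior probability of index $i$ given $Y_\lambda$ is $\pi_i=\Lambda_i/(MW)$, where
\[
\Lambda_i=\exp\big(\lambda\rho\langle Y_\lambda,e_i\rangle-\lambda^2\rho^2/2\big),\qquad W=\frac1M\sum_i\Lambda_i=\frac{dp_\lambda}{d\gamma}(Y_\lambda).
\]

(i) We first show that all $\pi_i$ are small. On \eqref{eq:noise},
\[
\log\Lambda_A\le\tfrac12(\lambda\rho+\alpha b)^2\le\tfrac12(1-\alpha)b^2,
\]
so $\Lambda_A/M\le e^{-\alpha b^2/2}$. Since $W$ is the likelihood ratio, $\Prob(W\le z)\le z$ for every $z>0$. Taking $z=\alpha^{-1}e^{-\alpha b^2/2}$ shows that $\pi_A\le\alpha$ w.o.p. Moreover,
\[
\Prob(\pi_A>\alpha)=\E\sum_i\pi_i\mathbf 1\{\pi_i>\alpha\}\ge\alpha\,\Prob\big(\max_i\pi_i>\alpha\big).
\]
So w.o.p.\ $\max_i\pi_i\le\alpha$. Then $m_\lambda=\rho\sum_i\pi_ie_i$ satisfies $\psi(m_\lambda)\le2\alpha\rho$.

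On \eqref{eq:noise} we also have
\[
\psi(Y_\lambda)\le\max\{\lambda\rho+\alpha b,\ (1+\alpha)b+\alpha\lambda\rho\}\le(1+2\alpha)b,
\qquad\psi(Y_{\lambda'})\ge\lambda'\rho-\alpha b .
\]
Both claims now follow from subadditivity and $b=\mu\rho\le\lambda'\rho$.

(ii) Consider the convex sets
\[
B_i=\{z:\langle z,e_i\rangle\ge3\rho/4,\ \ \langle z,e_{i'}\rangle\le\rho/4\text{ for all }i'\ne i\}.
\]
For $z\in B_i$ and $z'\in B_{i'}$ with $i\ne i'$, we have $\rho\le\langle z-z',e_i-e_{i'}\rangle\le2|z-z'|$. So the map equal to $\rho e_i$ on $B_i$ is $4$-Lipschitz on $\bigcup_iB_i$. Extend it by Kirszbraun's theorem and project onto the ball of radius $\rho$. This defines $\Dec$.

If $\lambda\ge20\mu$, then \eqref{eq:noise} gives $\max_i|\langle Z,e_i\rangle|\le\lambda\rho/10$, and hence $Y_\lambda/\lambda\in B_A$. It follows that
\[
1-\pi_A\le Me^{-\lambda^2\rho^2/2}\le\tfrac12e^{-N^2}.
\]
Thus $|m_\lambda-X|\le\rho e^{-N^2}$, and in particular $m_\lambda\in B_A$. Finally, $\hat Y/\lambda'$ is a convex combination of $Y_\lambda/\lambda$ and $m_\lambda$, so it also lies in $B_A$.
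\end{proof}

\begin{lemma}\label{lem:group}
Consider a group of radius $R'$ whose window $I$ has length $\ell$. If $\lambda_K\ge N^7$, there is a set of steps with total gap
\[
S\ge\frac{R'}{70}\min\Big\{1,\frac\ell{\sqrt K}\Big\}.
\]
For each of these steps, $[\log\lambda_k,\log\lambda_{k+1}]$ meets $I$, where $\log0=-\infty$.
\end{lemma}
\begin{proof}
Select the steps for which $[\log\lambda_k,\log\lambda_{k+1}]\cap I$ has length at least $\ell/(2K)$. These lengths sum to at least $\ell/2$.

Fix a selected step, and write the intersection as $[u',u'+\tau]$. Then $1/N\le\tau\le\ell$. Let $\mathcal C$ be the set of codes with $\log\mu_\nu\in[u'+\tau/4,u'+\tau/2]$. Since $\tau n/\ell\ge N/2$,
\[
|\mathcal C|\ge\frac{\tau n}{4\ell}-1\ge\frac{\tau n}{8\ell}.
\]
Each code in $\mathcal C$ has $\lambda_k\le e^{-\tau/4}\mu_\nu\le(1-2\alpha)\mu_\nu$ and $\mu_\nu\le e^{-\tau/2}\lambda_{k+1}$. So Lemma~\ref{lem:code}(i) applies, and its two deterministic bounds differ by at least
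\[
(1-e^{-\tau/2}-5\alpha)\lambda_{k+1}\rho\ge\tfrac14\min\{\tau,1\}\lambda_{k+1}\rho .
\]

The codes use disjoint coordinates, so $-|\mathcal C|^{-1/2}\sum_{\nu\in\mathcal C}\psi_\nu$ is $1$-Lipschitz. Passing from $Y$ to $X$ multiplies its values by $1-t_{k+1}$, and $(1-t_{k+1})\lambda_{k+1}=t_{k+1}\ge1/2$. After adding a constant, this function witnesses a gap of at least
\[
\frac18\min\{\tau,1\}\,\rho\sqrt{|\mathcal C|}\ \ge\ \frac{R'}{24}\min\{\tau,1\}\sqrt{\frac\tau\ell}\ \ge\ \frac{R'\tau}{24}\min\Big\{\frac1{\sqrt{2K}},\frac1\ell\Big\}.
\]
The last inequality uses $\ell/(2K)\le\tau\le\ell$. Sum over the selected steps and use $48\sqrt2<70$.
\end{proof}

\section{The Proof of the Lower Bounds}\label{app:lower}
This appendix proves Theorem~\ref{thm:lower}. In every target below, the nonzero blocks occupy at most $N^{24}$ of the $d=N^{100}$ coordinates.

\subsection{A Baseline Student}
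Define a linear map $g_k$ blockwise by
\[
g_k(x)=\Big(\prod_{i=k}^{K-1}a_i\Big)x\quad\text{on the Gaussian block, if there is one},\qquad
g_k(x)=\frac\delta{1-t_k}\,x\quad\text{elsewhere}.
\]
Then $g_K=\id$. Each $g_k$ is $2$-Lipschitz, because $0\le\prod_{i\ge k}a_i\le\sigma_K/\sigma_k$ and $\sigma_K^2\le\delta^2+s^2\le3\sigma_k^2$.

On the Gaussian block, the residual of $g$ is negligible by Lemma~\ref{lem:gauss}(i). On the other coordinates, \eqref{eq:y} gives
\begin{equation}\label{eq:base}
g_{k+1}(\hat X_{k+1})-g_k(X_{t_k})=\delta h_k\,m_{\lambda_k}(Y_{\lambda_k}).
\end{equation}
This vanishes on unused coordinates.

\subsection{Two Kinds of Degenerate Grid}
We first treat two cases in which the baseline student already fails. For part (c), use $\Pi_{1/2}g_k$ and put the Gaussian block among the retained coordinates.

\emph{Case 1: $\delta>R/\sqrt d$.} Let $q^*$ be the point mass at $0$. The residual of $g$ is zero and $g_0(Z)=\delta Z$. So $\Err\ge\delta\sqrt{d/2}\ge R/10$.

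\emph{Case 2: $\delta\le R/\sqrt d$, and no $\lambda_k$ lies in $[N^8,N^9]$.} Here $\delta\le N^{-49}$, so $\lambda_K>N^9$. Some step therefore has $\lambda_k<N^8$ and $\lambda_{k+1}>N^9$. Take the Gaussian block with $s=N^{-17/2}$. For that step, $\cos(\phi_{k+1}-\phi_k)\le2N^{-1/2}$. Since $\sigma_0=1$ and $\sigma_K\le2s$, the output on this block has $L^2$ norm at most $4N^{-1/2}s\sqrt D=o(R)$. The target on this block has $L^2$ norm $(1-o(1))R/8$. So $\Err\ge R/10$.

Both targets are log-concave, so (a), (b) and (c) hold in these two cases. From now on we assume that
\begin{equation}\label{eq:good}
\delta\le N^{-49},\qquad\text{and some }\lambda_k\text{ lies in }[N^8,N^9].
\end{equation}
Then $\lambda_{K-1}\ge N^8$, and $\lambda_k<N^8$ implies $\lambda_{k+1}\le N^9$. We also fix $s=N^{-7}$. Every step selected in Lemma~\ref{lem:gauss}(ii) or Lemma~\ref{lem:group} then has $\lambda_k<N^8$. In particular, the last step is never selected.

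\subsection{The Proof of Parts (b) and (c)}
For (b), the target consists of the Gaussian block. For (c), it consists of one group, with radius $R/2$ and window $[6\log N,7\log N]$, placed in the coordinates that $\Pi_{1/2}$ discards. Both targets lie in the ball of radius $R/2$, and in both cases the residual of $\Pi g_k$ is negligible.

Let $w_k$ be the hidden clock of the block, with total gap $S$. Let $e$ be the unit vector of an unused coordinate that $\Pi$ retains. Set
\[
f_k=\Pi g_k+B(1-w_k)e,\qquad B=\min\{R,LS/2\}.
\]
This map has Lipschitz constant at most $2+L/2\le L$. Also $f_K=\Pi$, because $w_K\equiv1$. By Lemma~\ref{lem:clock}, the residual of the added term vanishes w.o.p., and it is bounded by $R$. So Assumption~\ref{a3} holds.

Since $w_0\equiv0$, the mean of the output in direction $e$ is $B$, while that of the target is $0$. Hence $\Err\ge B$. Part (b) follows from $S\ge R/(5000K)$. Part (c) follows from $S\ge(R/140)\min\{1,\log N/\sqrt K\}$.\qed

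\subsection{The Proof of Part (a)}
\paragraph{The target.}
Set
\[
J=\lceil2\log_2(100L\log d)\rceil,\qquad\ell=\frac{\log N}{2J},\qquad u_j=6\log N+2(j-1)\ell .
\]
For large $C$ we have $\ell\ge3$, and hence $2^J\le N$. Since $\ell\asymp\log d/\log(L\log d)$, for small $c$ the hypothesis on $K$ gives
\begin{equation}\label{eq:K}
\sqrt K\le L\ell/280,\qquad 2^J\ge10^4K .
\end{equation}
For $1\le j\le J$, block $j$ is a group with radius $R_j=2^{-j-1}R$ and window $[u_j,u_j+\ell]$. Block $J+1$ is the Gaussian block; note that $1/s=e^{u_{J+1}}$. The blocks are independent, and $|X|^2\le R^2/12+R^2/16<R^2/4$. So Assumption~\ref{a1} holds.

We write $x^j$ for the coordinates of $x$ in block $j$. Let $w_k^j$, $\omega_k^j$ and $S_j$ be the hidden clock of block $j$, its nominal values, and its total gap. Lemmas~\ref{lem:gauss} and~\ref{lem:group}, together with \eqref{eq:K} and $L\ge280$, give
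\begin{equation}\label{eq:ratio}
\frac{R_j}{S_{j+1}}\le140\max\Big\{1,\frac{\sqrt K}\ell\Big\}\le\frac L2\quad(j<J),\qquad
\frac{R_J}{S_{J+1}}\le\frac{5000K}{2^{J+1}}\le1 .
\end{equation}
The positions of the selected steps give two further facts, for $1\le j\le J$.
\begin{enumerate}
\item[(T1)] If $\omega_k^{j+1}>0$, a selected step of block $j+1$ ends by time $t_k$, so $\log\lambda_k\ge u_{j+1}$. Hence $t_k\ge1/2$, and $\lambda_k\ge e^\ell\mu\ge20\mu$ for every threshold $\mu$ of group $j$.
\item[(T2)] If $\omega_k^{j+1}<1$, a selected step of block $j+1$ starts at or after $t_k$. Hence $\lambda_k<N^8$, and $\lambda_{k+1}\le N^9$ by \eqref{eq:good}.
\end{enumerate}

\paragraph{The student.}
Let $\Dec^j$ apply the decoder of Lemma~\ref{lem:code}(ii) to each code of group $j$. It is $4$-Lipschitz and bounded by $R_j$. Put $\zeta_k=\delta(\lambda_K-\lambda_k)\in[0,1]$. On group $j$ define
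\begin{equation}\label{eq:student}
f_k^j(x)=g_k^j(x)+\zeta_k\,w_k^{j+1}(x^{j+1})\,\Dec^j(x^j/t_k).
\end{equation}
The second term is read as zero when $\omega_k^{j+1}=0$, which includes $k=0$. On all other coordinates let $f_k=g_k$. Since $\zeta_K=0$, we have $f_K=\id$.

\paragraph{The Lipschitz constant.}
By (T1), the second term of \eqref{eq:student} differs between inputs $x$ and $\tilde x$ by at most
\[
8|x^j-\tilde x^j|+\frac{R_j}{S_{j+1}}|x^{j+1}-\tilde x^{j+1}| .
\]
Take the Euclidean norm over $j$ and apply \eqref{eq:ratio}. This gives $\mathrm{Lip}(f_k)\le2+8+L/2\le L$, so Assumption~\ref{a4} holds.

\paragraph{The consistency error.}
Outside the groups the residual is negligible. Fix a step $k$ and a group $j$, and put $\omega=\omega_k^{j+1}$. By Lemma~\ref{lem:clock}, w.o.p.\ the clock equals $\omega$ on both members of the training pair. If $\omega>0$, then (T1) and Lemma~\ref{lem:code}(ii) show that w.o.p.\ both decoders return $X^j$. Here we use $X_{t_k}/t_k=Y_{\lambda_k}/\lambda_k$ and $\hat X_{k+1}/t_{k+1}=\hat Y_{k+1}/\lambda_{k+1}$.

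Since $\zeta_{k+1}-\zeta_k=-\delta h_k$, equation \eqref{eq:base} shows that w.o.p.\ the residual on group $j$ equals
\begin{equation}\label{eq:res}
\delta h_k\big(m^j_{\lambda_k}(Y_{\lambda_k})-\omega X^j\big).
\end{equation}
This formula also holds when $\omega=0$. We have $\delta h_k\le1$, so the residual on the groups is always $O(R)$, and the exceptional event contributes a negligible amount.

If $\omega=1$, then \eqref{eq:res} is negligible by Lemma~\ref{lem:code}(ii). If $\omega<1$, then (T2) gives
\[
h_k=(1+\lambda_k)(1+\lambda_{k+1})(t_{k+1}-t_k)\le4N^{17}(t_{k+1}-t_k).
\]
The groups with $\omega<1$ thus contribute a total norm of at most
\[
2\delta h_k\Big(\sum_jR_j^2\Big)^{1/2}\le\delta h_kR\le4N^{-31}(t_{k+1}-t_k).
\]
As $d^{-1/4}=N^{-25}$, Assumption~\ref{a3} holds with $\varepsilon_{cm}=d^{-1/4}$.

\paragraph{The generation error.}
On group $1$ the output is $f_0^1(Z)=\delta Z^1$, whose $L^2$ norm is at most $N^{-49}N^{12}$. The target on group $1$ has norm $R/4$. Therefore $\Err\ge R/4-N^{-37}\ge R/10$.\qed

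\section{The Proof of the Upper Bound}
\subsection{The Proof of the Local Error Bound}
Let $G(\lambda)=\E|m_\lambda(Y_\lambda)|^2=\E|X|^2-\mmse(\lambda)$, which is nondecreasing. Let $H(\lambda)=\mathrm{KL}(p_\lambda\|\gamma)$. We use three standard facts.
\begin{enumerate}
\item[(F1)] The I--MMSE identity \citep{gsv} states that $\frac{d}{d\lambda}I(X;Y_\lambda)=\lambda\,\mmse(\lambda)$. Since $H(\lambda)=\lambda^2\E|X|^2/2-I(X;Y_\lambda)$, it gives $H'(\lambda)=\lambda G(\lambda)$.
\item[(F2)] The $W_2$ speed of a solution of the continuity equation is at most the $L^2$ norm of its velocity \citep[Theorem 8.3.1]{ags}. The curve $p_\lambda$ has velocity $m_\lambda$. So $W_2(p_a,p_b)\le(b-a)\sqrt{G(b)}$ for $a<b$.
\item[(F3)] Relative entropy with respect to $\gamma$ is $1$-displacement convex \citep{cordero,ags}. Precisely, let $p,p'$ have finite second moments and finite relative entropy, and let $p'$ have finite relative Fisher information. If $(U,U')$ is an optimal coupling of $p$ and $p'$, then
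\[
\mathrm{KL}(p\|\gamma)\ge\mathrm{KL}(p'\|\gamma)+\E\Big\langle\nabla\log\frac{dp'}{d\gamma}(U'),U-U'\Big\rangle+\frac12\E|U-U'|^2 .
\]
For our measures, $\nabla\log(dp_\lambda/d\gamma)=\lambda m_\lambda$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Translating $X$ translates both measures in the statement by the same vector and leaves the MMSE unchanged. We may therefore assume $\E X=0$, so that $G(0)=0$.

If $h>\lambda/2$, compare both measures with $p_\lambda$. By (F2) their distance is at most $2h\sqrt{G(\lambda+h)}$. This proves the claim, because $(\lambda-2h)_+=0$.

For the other case we first derive an inequality for two times $0<a<b$. Let $(U_a,U_b)$ be an optimal coupling of $p_a$ and $p_b$, and put $V=(U_b-U_a)/(b-a)$. By (F1), $H(b)-H(a)\ge\frac12(b^2-a^2)G(a)$. Substituting this in (F3) and dividing by $(b-a)/2$ gives
\[
2b\,\E\langle m_b(U_b),V\rangle\ge(a+b)G(a)+(b-a)\E|V|^2 .
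\]
Expanding the square, this is equivalent to
\begin{equation}\label{eq:chord}
b\,\E|m_b(U_b)-V|^2+a\big(G(b)-\E|V|^2\big)\le(a+b)\big(G(b)-G(a)\big).
\end{equation}
Both terms on the left are nonnegative, the second by (F2).

Now let $h\le\lambda/2$ and $\Delta=G(\lambda+h)-G(\lambda-h)$. Glue optimal couplings to obtain $(U_-,U,U_+)$ with laws $p_{\lambda-h},p_\lambda,p_{\lambda+h}$, such that both consecutive pairs are optimal. Put $V_-=(U-U_-)/h$ and $V_+=(U_+-U)/h$.

Applying \eqref{eq:chord} to $(\lambda-h,\lambda)$ gives $\E|m_\lambda(U)-V_-|^2\le2\Delta$. Applying it to $(\lambda-h,\lambda+h)$, and using $2\lambda/(\lambda-h)\le4$, gives
\[
\E\Big|\frac{V_-+V_+}2\Big|^2\ge\frac{W_2^2(p_{\lambda-h},p_{\lambda+h})}{4h^2}\ge G(\lambda+h)-4\Delta .
\]
By (F2), $\E|V_\pm|^2\le G(\lambda+h)$. The parallelogram identity now yields $\E|V_+-V_-|^2\le16\Delta$. Hence
\[
\|U+hm_\lambda(U)-U_+\|_{L^2}=h\|m_\lambda(U)-V_+\|_{L^2}\le(4+\sqrt2)h\sqrt\Delta .
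\]
Finally, $\Delta\le\mmse(\lambda-2h)-\mmse(\lambda+h)$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:upper}}
\paragraph{Telescoping.}
Let
\[
\eta_k=(1-t_{k+1})\,W_2\big((\id+h_km_{\lambda_k})\sharp p_{\lambda_k},\ p_{\lambda_{k+1}}\big).
\]
By \eqref{eq:y} and Assumption~\ref{a2}, the law of $\hat X_{k+1}$ is within $\eta_k+\varepsilon_{sc}(t_{k+1}-t_k)$ of $q_{t_{k+1}}$ in $W_2$. Assumptions~\ref{a3} and~\ref{a4} then give
\[
W_2(f_k\sharp q_{t_k},\ f_{k+1}\sharp q_{t_{k+1}})\le L\eta_k+(L\varepsilon_{sc}+\varepsilon_{cm})(t_{k+1}-t_k).
\]
Sum over $k$. Since $f_K=\Pi$ is $1$-Lipschitz and $X_{1-\delta}-X=\delta(Z-X)$,
\[
\Err\le L\sum_k\eta_k+L\varepsilon_{sc}+\varepsilon_{cm}+\delta\sqrt{d+R^2}.
\]
It remains to bound $\sum_k\eta_k$ in two ways. Put $\kappa=\log(1/\delta)/K\le1/10$. Then $\lambda_k=e^{k\kappa}-1$ and $(1-t_{k+1})h_k=1-e^{-\kappa}\le\kappa$.

\paragraph{The dimension-free bound.}
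The function $3-2e^\kappa-e^{-3\kappa}$ is concave, and it is nonnegative at $\kappa=0$ and $\kappa=1/10$. Hence $(\lambda_k-2h_k)_+\ge\lambda_{(k-3)_+}$. Lemma~\ref{lem:local} gives
\[
\eta_k\le6\kappa\sqrt{\mmse(\lambda_{(k-3)_+})-\mmse(\lambda_{k+1})}.
\]
The quantities under the root sum to at most $4\,\mmse(0)\le4R^2$. By the Cauchy--Schwarz inequality,
\[
\sum_k\eta_k\le12\kappa R\sqrt K=\frac{12R\log(1/\delta)}{\sqrt K}.
\]

\paragraph{The first-order bound.}
Under Assumption~\ref{a1}, $m_\lambda$ is smooth and bounded, and the ODE $\dot y=m_\lambda(y)$ transports the laws $p_\lambda$. The posterior given $Y_\lambda=y$ is proportional to $\exp(\lambda\langle x,y\rangle-\lambda^2|x|^2/2)\,q^*(dx)$. Write $\Sigma$ for its covariance. Along the ODE, the derivative of the exponent is $\langle x,y-\lambda x\rangle+\lambda\langle x,m_\lambda\rangle$. Therefore
\[
\frac d{d\lambda}m_\lambda(y_\lambda)=\Cov\big(X,\langle X,Z\rangle\mid Y_\lambda=y_\lambda\big)+\lambda\Sigma m_\lambda .
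\]
The squared norm of the first term is at most $\|\Sigma\|_{\rm op}\,\E[\langle X,Z\rangle^2\mid Y_\lambda=y_\lambda]$. Since $\E\langle X,Z\rangle^4\le3R^4$, its expectation is at most $\sqrt3\beta R^2/\lambda^2$. The second term has $L^2$ norm at most $\beta R/\lambda$. So the derivative has $L^2$ norm at most $3\beta R/\lambda$.

For $k\ge1$ we have $h_k/\lambda_k=(e^\kappa-1)/(1-e^{-k\kappa})\le2(\kappa+1/k)$. Integrating twice over step $k$ gives
\[
\eta_k\le\kappa\cdot\frac{3\beta Rh_k}{2\lambda_k}\le3\beta R\kappa\Big(\kappa+\frac1k\Big).
\]
Also $\eta_0\le2R\kappa$, because $|m_\lambda|\le R$. As $\log(K/\delta)\ge2$,
\[
\sum_k\eta_k\le3\beta R\kappa\big(\log(K/\delta)+2\big)\le6\beta R\kappa\log(K/\delta).
\]

\paragraph{The size of $\beta$.}
We have $\lambda^2\Sigma=\Cov(Z\mid Y_\lambda)$, whose operator norm is at most $\E[|Z|^2\mid Y_\lambda]$. Thus $\beta\le(\E|Z|^4)^{1/2}\le2d$. If $q^*$ is log-concave, the posterior is $\lambda^2$-strongly log-concave on the affine hull of its support. The Brascamp--Lieb inequality \citep{bl} then gives $\Sigma\preceq\lambda^{-2}I$, so $\beta=1$.\qed

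\subsection{The Proof of Corollary~\ref{cor}}
For the upper bounds, apply Theorem~\ref{thm:upper} with $\delta=\epsilon/(4\sqrt{d+R^2})$. For the stated values of $K$, both $\log(1/\delta)$ and $\log(K/\delta)$ are $O(\log d)$. Every step has length at least $\delta\kappa\ge d^{-O(1)}$, so the grid is admissible.

For the lower bounds, take $C$ large. Then $d^{-1/4}\le\epsilon/4$, and $d^{1/100}$ exceeds each of the claimed bounds. It therefore suffices to consider grids with $K\le d^{1/100}$, to which Theorem~\ref{thm:lower} applies. When $\epsilon/R$ is below a small constant, the requirement $\Err\le\epsilon$ in parts (a), (b) and (c) gives the claimed bounds on $K$.\qed

\begin{thebibliography}{99}\small
\bibitem{ags} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{beyler} E.~Beyler and F.~Bach. Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.
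\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~De~Bortoli and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 2024.
\bibitem{bl} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis}, 22, 1976.
\bibitem{brosse} N.~Brosse and A.~S.~Dalalyan. Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190, 2026.
\bibitem{chen25} Y.~Chen, Y.~Zhang, O.~Oertell and W.~Sun. Convergence of consistency model with multistep sampling under general data assumptions. \emph{ICML}, 2025.
\bibitem{cordero} D.~Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Archive for Rational Mechanics and Analysis}, 161, 2002.
\bibitem{dou} Z.~Dou, M.~Chen, M.~Wang and Z.~Yang. Theory of consistency diffusion models: distribution estimation meets fast sampling. \emph{ICML}, 2024.
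\bibitem{gao26} W.~Gao, M.~Li, L.~Shi and H.~Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{karras} T.~Karras, M.~Aittala, T.~Aila and S.~Laine. Elucidating the design space of diffusion-based generative models. arXiv:2206.00364, 2022.
\bibitem{li24} G.~Li, Z.~Huang and Y.~Wei. Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802, 2024.
\bibitem{liu22} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.
\bibitem{lyu} J.~Lyu, Z.~Chen and S.~Feng. Sampling is as easy as keeping the consistency: convergence guarantee for consistency models. \emph{ICML}, 2024.
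\bibitem{reeves} G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{ross} S.~Ross and J.~A.~Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{salmona} A.~Salmona, V.~De~Bortoli, J.~Delon and A.~Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476, 2022.
\bibitem{shannon} C.~E.~Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal}, 38, 1959.
\bibitem{song23} Y.~Song, P.~Dhariwal, M.~Chen and I.~Sutskever. Consistency models. arXiv:2303.01469, 2023.
\bibitem{spag} A.~Spagnoletti, A.-L.~Haji-Ali, A.~Almansa, A.~O.~Durmus, E.~Moulines and M.~Pereyra. Iterating consistency models: stability, error bounds and noise schedules. arXiv:2610.03414, 2026.
\bibitem{tong} S.~Tong, N.~Ma, S.~Xie and T.~Jaakkola. Flow map distillation without data. arXiv:2511.19428, 2025.
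\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. Preprint, 2026.
\bibitem{yakovlev} K.~Yakovlev. Escaping the curse of dimensionality in one-step flow-based generative models. arXiv:2611.15447, 2026.
\bibitem{yangve} R.~Yang, B.~Jiang, C.~Chen and S.~Li. Improved discretization complexity analysis of consistency models: variance exploding forward process and decay discretization scheme. \emph{ICML}, 2025.
\bibitem{source} R.~Yang, Z.~Zhu, B.~Jiang, C.~Chen and S.~Li. Elucidating rectified flow with deterministic sampler: polynomial discretization complexity for multi and one-step models. arXiv preprint, August 2025.
\bibitem{zhou} Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.
\end{thebibliography}
\end{document}
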